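# A Sharp Limit for Best Subset M-estimation with Heavy-Tailed Errors in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choi [2019] studies the calibrated CCCP with bounded covariates, for the logistic and Huber losses, and leaves general losses and information criteria for future work. We ask how much can be gained in linear regression by choosing the loss freely and minimizing it globally.

Suppose that the covariates are bounded by $K$ and well conditioned, and that the errors are symmetric, independent of the covariates, and have tails of order at most $t^{-\alpha}$, $0<\alpha<2$. Let $q$ be the sparsity and put $\Gamma=K^2q^2\log p/n$. We assume that $p$ is superpolynomial in $n$, that $K\ge5\sqrt{\log p}$, and, roughly, that $n^{1/2}\ll q\ll n^{3/4}$. Over a broad class of losses, convex or not, the smallest worst-case $l_2$ error of the best subset estimator of size $q$ has order

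$$\Gamma^{\frac{2-\alpha}{2(2+\alpha)}}\sqrt{\frac{q\log p}{n}} .$$

A sum of two Huber losses attains this order. The minimax rate is $\sqrt{q\log p/n}$, so all these estimators are suboptimal. For $\alpha\ge1$ the lower bound holds with Student errors, and it covers maximum likelihood with the error law known.

**Keywords:** High dimensional regression, M-estimation, Huber loss, best subset selection, oracle estimator, lower bound.

# Chapter 1. Introduction

## 1.1 Overview

The calibrated CCCP of Wang et al. [2013] replaces a nonconvex penalized problem by two convex ones. Choi [2019] develops it for the logistic loss with bounded covariates and asserts an extension to the Huber loss. The Lasso bound in that thesis requires fitted values to be uniformly close to the truth on an $l_1$ ball. In the worst case this amounts to $\Gamma=O(1)$.

When $\Gamma\to\infty$, the Huber version can fail at every signal strength, as we observe at the end of Section 3.4. Two remedies suggest themselves: use another loss, or compute the global minimizer. We determine their limit in linear regression with heavy-tailed errors. Put

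$$d_n=\Gamma^{\frac{2-\alpha}{2(2+\alpha)}}\sqrt{\log p/n}.$$

Under the assumptions of Section 3.3 we prove three results.

1. There is a single model, with nonzero coefficients of order $d_n$, that defeats every nonrandom loss satisfying a mild regularity condition. A vector supported on irrelevant variables fits better than every accurate vector with few false positives. Its SCAD, MCP, Lasso or model-size penalty is also no larger.
2. With a sum of two Huber losses, the best subset estimator has error $O(\sqrt q\,d_n)$. This matches the lower bound.
3. An estimator that also examines the covariates of the outlying observations has error $O(\sqrt{q\log p/n})$.

For example, take $\alpha=1$, $q=n^{2/3}$, and $K,\log p=n^{o(1)}$. The minimax error is $n^{-1/6+o(1)}$, whereas the best loss gives $n^{-1/9+o(1)}$.

The lower bound rests on the fact that a loss ignores the order of the residuals. In our model the signal moves a few responses a long way. As an unordered collection, the responses can be moved back to the errors by shifting many of them slightly. A well chosen set of irrelevant variables supplies these small shifts.

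## 1.2 Outline of the paper

Chapter 2 reviews related work and states the tools that we use. Chapter 3 gives the example, the estimators and the proofs. Chapter 4 describes what remains open.

# Chapter 2. Literature Review: Robust Losses in Sparse Regression

## 2.1 Nonconvex penalties and robust losses

For least squares, Kim and Kwon [2012] and Zhang and Zhang [2012] give conditions under which the oracle estimator globally minimizes a nonconvex penalized objective.

For the Huber loss, Sun et al. [2020] require $n\gtrsim q^2\log p$ with bounded fixed designs, and remove this requirement for sub-Gaussian random designs. Under very heavy tails, d'Orsi et al. [2021] assume that sparse combinations of the columns are spread over many observations.

Chen and d'Orsi [2022] show that, without such spread, estimation can be impossible. Our design borrows their device of making most rows orthogonal to the parameter. In our setting, however, the usual rate remains attainable.

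## 2.2 Lower bounds for M-estimators

Birgé and Massart [1993] show that minimum contrast estimators can be suboptimal over large nonparametric classes. Bean et al. [2013] optimize the loss when $p/n$ tends to a constant, where the gain is a constant factor.

Zhang et al. [2017] construct bad local minimizers for penalized least squares with ill-conditioned designs. Compton and Schramm [2026] prove a barrier for convex losses in a model where a few observations are noiseless. Our lower bound concerns global minimizers and well-conditioned designs, allows nonconvex losses, and has a matching upper bound.

## 2.3 Review of the tools

**Hypercontractivity** [Nelson, 1973]. Let $U,U'$ be jointly Gaussian standard vectors with $\mathrm{Cov}(U,U')=\theta I$, $0\le\theta\le1$. For every Borel set $E$,

$$P(U\in E,\ U'\in E)\le P(U\in E)^{2/(1+\theta)}. \tag{2.1}$$

**Bounded designs** [Brugiapaglia et al., 2021, Theorem 1.1]. There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $z_1,\dots,z_n\in\mathbb R^p$ be i.i.d. with $\|z_i\|_\infty\le K$. Let $T\subset\{u:\|u\|_1\le\sqrt s\}$ and $0<\delta<\delta_0$. If $n\ge c_0K^2\delta^{-2}s\log(ep)\log^2(sK^2/\delta)$, then, with probability at least $1-2e^{-\delta^2n/(sK^2)}$,

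$$\sup_{u\in T}\Big|\frac1n\sum_i(z_i^Tu)^2-E(z_1^Tu)^2\Big|\le c_1\delta\Big(1+\sup_{u\in T}E(z_1^Tu)^2\Big). \tag{2.2}$$

Several other ideas are borrowed. Lemma 1 uses the exchangeable sampling scheme of Besag and Clifford [1989]. Second moment calculations for sparse Gaussian fits appear in Gamarnik and Zadik [2022]. Theorem 2 uses Maurey's covering argument, as in Rudelson and Vershynin [2008], and localization by convexity, as in Van de Geer [2008]. The second condition in (3.4) is related to subset strong smoothness [Bhatia et al., 2015].

# Chapter 3. The limit of loss minimization

## 3.1 Introduction

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$, where

$$Y=X^T\beta^*+\varepsilon,\qquad \beta^*\in\mathbb R^p,\qquad \|\beta^*\|_0\le q.$$

Write $\mathbf X$ for the design matrix, $\mathbf y$ and $\boldsymbol\varepsilon$ for the response and error vectors, and $A_0$ for the support of $\beta^*$. Fix $\alpha\in(0,2)$ and define

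$$r=\frac{q\log p}{n},\qquad \Gamma=K^2qr,\qquad h_n=\Gamma^{2/(2+\alpha)},\qquad d_n=\frac{h_n}{Kq}.$$

This $d_n$ agrees with that of Chapter 1, and

$$qd_n^2=r\,h_n^{1-\alpha/2}. \tag{3.1}$$

For a loss $\rho$, let $L_\rho(\beta)=n^{-1}\sum_i\rho(y_i-x_i^T\beta)$. A *best subset estimator* is any minimizer of $L_\rho$ over $\|\beta\|_0\le q$.

A *monotone penalty* is a coordinatewise nondecreasing function of the sorted magnitudes $|\beta_j|$ that vanishes at zero. Examples are the SCAD, the MCP, the Lasso and any nondecreasing function of the model size.

The Huber loss $\rho_H$ satisfies $\rho_H(0)=0$ and has derivative $\psi_H(t)=\max(-H,\min(t,H))$.

"With high probability" means with probability tending to one. Unless stated otherwise, $C$ and $c'$ are positive constants that depend only on $\alpha$ and may change between lines.

## 3.2 The proposed example and estimators

**The covariates.** Fix a set $A_0$ of size $q$, and let $\mathbf 1$ be its indicator vector. Put $\Pi=I-\mathbf 1\mathbf 1^T/q$ and $\pi=4/(K^2q)$. Let $G\sim N(0,I_p)$. Independently, let $B$ equal $1$ and $-1$ with probability $\pi/2$ each, and $0$ otherwise. For $h\ge1$, set

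$$X=\Pi G+\frac K2B\mathbf 1,\qquad \beta^*=d\mathbf 1,\qquad d=\frac{2h}{Kq}. \tag{3.2}$$

Then $EXX^T=I$ and $X^T\beta^*=hB$.

To obtain $\|X\|_\infty\le K$, we condition $G$ on $\|\Pi G\|_\infty\le K/2$. When $K\ge5\sqrt{\log p}$, the excluded event has probability at most $2p^{-2}$. The conditioning therefore changes the law of the sample by at most $2n/p^2$ in total variation. By the Cauchy–Schwarz inequality, it changes the covariance by $o(1)$ in operator norm.

**The errors.** For $\alpha\ge1$, let $\varepsilon$ have Student's distribution with $\alpha$ degrees of freedom. For $\alpha<1$, take a standard Cauchy variable and, independently with probability $h^{-\alpha}$, multiply it by $h$.

In both cases $P(|\varepsilon|>t)\le2t^{-\alpha}$. The density $f$ is symmetric and unimodal, and for $u\ge h$ and $t\ge1$,

$$f(2h)\ge c'h^{-1-\alpha},\qquad f(u+3h)\ge c'f(u),\qquad P(|\varepsilon|>th)\le\frac{2h^{-\alpha}}t. \tag{3.3}$$

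We can also write $\varepsilon=\sqrt v\,g$, where $g\sim N(0,1)$ is independent of $v$. Here $1/v$ is bounded above by a $\chi^2_m/m$ variable with $m=\max(\alpha,1)$.

**The optimal loss.** Let $H_0=80^{1/\alpha}$ and define

$$\rho^\star=\rho_{2H_0}+h_n^{\alpha/2-1}\rho_{h_n}.$$

**A minimax estimator.** For a sufficiently large constant $C_1$, let $\tilde\beta$ be any $q$-sparse vector such that

$$\|\nabla L_{\rho_{H_0}}(\tilde\beta)\|_\infty\le C_1\sqrt{\frac{\log p}n},\qquad 
\sup_{\substack{\|u\|_0\le2q\\ \|u\|_2=1}}\ \frac1n\sum_{i:\,|y_i-x_i^T\tilde\beta|>H_0}(x_i^Tu)^2\le\frac1{12}. \tag{3.4}$$

Set $\tilde\beta=0$ if there is no such vector.

## 3.3 Assumptions

The quantities $p,q,K$ and the distributions may depend on $n$.

**(A1)** $\|X\|_\infty\le K$ and $\frac12I\preceq EXX^T\preceq2I$.

**(A2)** The error is symmetric and independent of $X$, and $P(|\varepsilon|>t)\le2t^{-\alpha}$ for all $t>0$.

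**(A3)** $\log p/\log n\to\infty$, $K\ge5\sqrt{\log p}$, $\Gamma\to\infty$, and $K^2r\sqrt\Gamma\log^3n\to0$.

**(A4)** The loss is nonrandom, even and nondecreasing on $[0,\infty)$. It may depend on $n$. For some fixed $a,t_0>0$, after multiplication by a positive number, it is $n^a$-Lipschitz on $[0,n^3]$ and has slope at least $n^{-a}$ on $[t_0,2t_0]$.

Condition (A1) implies the boundedness and compatibility conditions of Choi [2019], where $K$ may also grow. If $K,\log p=n^{o(1)}$ and $q=n^s$, the last two parts of (A3) hold for $1/2<s<3/4$. We will use the following consequences of (A3):

$$K^2r\log^3n\to0,\qquad h_n\le\Gamma=o(q),\qquad n\pi\to\infty.$$

Condition (A4) serves only to rule out ties and to pass from a net to all parameters. It holds for least squares, least absolute deviations, every Huber loss, Tukey's biweight with a fixed cutoff, the negative Student log-likelihood, and $\rho^\star$.

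## 3.4 Theoretical properties

Define the set of accurate vectors with few false positives,

$$\mathcal U=\big\{\beta:\ \|\beta-\beta^*\|_2\le\|\beta^*\|_2/10,\ \ |\mathrm{supp}(\beta)\setminus A_0|\le q/100\big\}.$$

**Theorem 1.** *Assume (A3). There is a constant $c>0$, depending only on $\alpha$, with the following properties. For large $n$, the example of Section 3.2 with $h=ch_n$ satisfies (A1) and (A2), and its nonzero coefficients equal $2cd_n$.*

*(i) For every loss satisfying (A4), with high probability there is a vector $b$, supported on $\lfloor q/2\rfloor$ variables outside $A_0$, such that*

$$L_\rho(b)<L_\rho(\beta)\quad\text{and}\quad \mathrm{pen}(b)\le\mathrm{pen}(\beta)$$

*for all $\beta\in\mathcal U$ and all monotone penalties. On this event, no global minimizer of $L_\rho+\mathrm{pen}$ lies in $\mathcal U$, and every best subset estimator satisfies*

$$\|\hat\beta-\beta^*\|_2>\frac c5\sqrt q\,d_n .$$

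*(ii) Let $\mathcal C:\mathbb R^n\to\mathbb R$ be nonrandom, measurable and permutation invariant. Suppose that, for a fixed $a>0$, it is $n^a$-Lipschitz in the sup-norm on $[-n^3,n^3]^n$. Then, with high probability, some $b$ with the same support and penalty properties satisfies*

$$\mathcal C(\mathbf y-\mathbf Xb)\le\inf_{\beta\in\mathcal U}\mathcal C(\mathbf y-\mathbf X\beta)+n^{-a}.$$

By (i), the oracle estimator is either inaccurate or not a global minimizer, however the penalty is tuned. The same holds for an information criterion minimized over all submodels. Part (ii) covers rank criteria and least trimmed squares, up to a polynomially small tolerance.

**Theorem 2.** *Assume (A1)–(A3). With high probability, every best subset estimator for $\rho^\star$ satisfies*

$$\|\hat\beta-\beta^*\|_2\le C\sqrt q\,d_n .$$

*In particular, it misses only $o(q)$ relevant variables if $\min_{j\in A_0}|\beta_j^*|/d_n\to\infty$.*

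**Theorem 3.** *Assume (A1)–(A3). With high probability, $\|\tilde\beta-\beta^*\|_2\le C\sqrt{q\log p/n}$.*

The rate in Theorem 3 is minimax, because (A2) includes Gaussian errors [Raskutti et al., 2011].

*Proof of Theorem 1.* By the total variation bound, we may work with the unconditioned design (3.2). Take $c\le1/2$. With high probability,

$$\max_i\|x_i\|_\infty\le K,\qquad \max_i|\varepsilon_i|\le n^2,\qquad \min_iv_i\ge r,\qquad \sum_i\frac{g_i^2}{v_i}\le4n. \tag{3.5}$$

The second bound follows from (3.3), and the third from $\max_i1/v_i=O_P(\log n)$. The fourth follows from Chebyshev's inequality.

On (3.5), every $\beta\in\mathcal U$ has $\|\mathbf X(\beta-\beta^*)\|_\infty\le K\sqrt{2q}\,\|\beta^*\|_2/10\le h$. Its residuals are thus bounded by $2n^2$.

**Step 1: a net.** Put $\zeta=n^{-2a-6}$. The set $\mathcal U$ is a union of at most $p^{q/100}$ Euclidean balls, each of dimension at most $2q$ and radius at most $n$. Hence it has a $\zeta/K$-net $\mathcal N\subset\mathcal U$ in the $l_1$ norm with

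$$|\mathcal N|\le p^{q/100}(3n^2/\zeta)^{2q}\le p^{q/50}.$$

The last inequality uses $\log p/\log n\to\infty$.

Fix $\vartheta\in\{1,1-n^{-4}\}$ and any measurable permutation-invariant $\mathcal C$. In Steps 2–4 we find $b$ such that

$$\mathcal C(\mathbf y-\mathbf Xb)\le T:=\min_{\beta\in\mathcal N}\mathcal C\big(\vartheta(\mathbf y-\mathbf X\beta)\big). \tag{3.6}$$

**Step 2: an exchangeable sample.** Put $\gamma=r/1000$ and $\omega_i=(1-\gamma/v_i)_+^{1/2}$. Using new independent standard normal variables $z_i,z_i'$, define

$$\bar\varepsilon_i=\sqrt{\omega_i}\,\varepsilon_i+\sqrt{v_i(1-\omega_i)}\,z_i,\qquad 
\varepsilon_i'=\sqrt{\omega_i}\,\bar\varepsilon_i+\sqrt{v_i(1-\omega_i)}\,z_i'.$$

Let $T'$ be defined like $T$, with the errors $\varepsilon_i'$, the same $B_i$, and independent copies of the $G_i$.

Given $v_i$, the Gaussian pair $(\varepsilon_i,\bar\varepsilon_i)$ is exchangeable. Consequently, given $(v_i,B_i,\bar\varepsilon_i)_{i\le n}$, the original and the new samples are independent and identically distributed.

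Let $\mathcal H$ be generated by $(v_i,B_i,\varepsilon_i)_{i\le n}$, and put

$$F(t)=P(T'\le t\mid\mathcal H),\qquad t^*=\min\{t:F(t)\ge1/n\}.$$

Apply Lemma 1, with $\mathcal F$ generated by $\mathcal H$ and the original $G_i$. It gives

$$P(T<t^*)=P\big(F(T)<1/n\big)\le4/n. \tag{3.7}$$

By a union bound, there is an $\mathcal H$-measurable $\beta\in\mathcal N$ whose criterion in the new sample is at most $t^*$ with conditional probability at least $1/(n|\mathcal N|)$. Write $\delta=\beta-\beta^*$ and $s=\mathbf 1^T\delta/(qd)$, so that $|s|\le1/10$.

When $\min_iv_i\ge\gamma$, the new residual vector at $\beta$, multiplied by $\vartheta$, has conditional law $N(\mu,\sigma^2I_n)$, where

$$\mu_i=\vartheta(\omega_i\varepsilon_i-shB_i),\qquad \sigma^2=\vartheta^2\big(\gamma+\|\Pi\delta\|_2^2\big)\ge\gamma/2.$$

Thus, for an independent $U\sim N(0,I_n)$,

$$P\big(\mathcal C(\mu-\sigma U)\le t^*\mid\mathcal H\big)\ge\frac1{n|\mathcal N|}. \tag{3.8}$$

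**Step 3: rearrangement.** The vector $\mathbf y=\boldsymbol\varepsilon+h\mathbf B$ is $\mathcal H$-measurable. By Lemma 2, with high probability some permutation of $\boldsymbol\varepsilon-sh\mathbf B$ lies within Euclidean distance

$$C\sqrt n\,\pi h^{1+\alpha/2}=4Cc^{1+\alpha/2}r\sqrt n$$

of $\mathbf y$. Choose $c$ so that this is at most $\gamma\sqrt n$.

We have $(1-\omega_i)|\varepsilon_i|\le\gamma|g_i|/\sqrt{v_i}$. So, on (3.5), inserting the factors $\omega_i$ moves the vector by at most $2\gamma\sqrt n$. Multiplying by $\vartheta$ moves it by at most $2n^{-2}\sqrt n\le\gamma\sqrt n$. Therefore some permutation $\tilde\mu$ of $\mu$ satisfies

$$\|\mathbf y-\tilde\mu\|_2^2/\sigma^2\le32\gamma n=0.032\,q\log p.$$

By permutation invariance, (3.8) remains true with $\tilde\mu$ in place of $\mu$.

For any vector $w$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

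$$P(U\in E)\ge e^{-\|w\|_2^2}P(U+w\in E)^2.$$

Take $E=\{u:\mathcal C(\mathbf y-\sigma u)\le t^*\}$ and $w=(\mathbf y-\tilde\mu)/\sigma$. On an event in $\mathcal H$ of high probability, we obtain

$$P(U\in E\mid\mathcal H)\ge n^{-2}p^{-0.072q}\ge p^{-q/12}.$$

**Step 4: choosing irrelevant variables.** The columns outside $A_0$ are independent standard Gaussian vectors, and they are independent of $\mathcal H$. By Lemma 3, with high probability there are $k=\lfloor q/2\rfloor$ of them whose sum, divided by $\sqrt k$, lies in $E$. Let $b$ equal $\sigma/\sqrt k$ on these variables and zero elsewhere. Together with (3.7), this proves (3.6).

By (3.1), $\gamma=o(qd^2)$. Hence $\sigma^2\le(1+o(1))qd^2/100$, and the entries of $b$ are at most $d/2$. On the other hand, every $\beta\in\mathcal U$ has at least $0.96q$ entries that are at least $d/2$. This proves the penalty inequality.

Taking $\vartheta=1$ and using the Lipschitz condition now proves (ii).

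**Step 5: strict inequality.** For (i), take $\mathcal C(u)=\sum_i\rho(u_i)$ and $\vartheta=1-n^{-4}$.

Fix $\beta\in\mathcal N$. Given $B_i=0$ and $v_i\in[1,2]$, its $i$th residual is centered normal with variance in $[1,2+\|\beta^*\|_2^2]$. Also $\|\beta^*\|_2^2\le\Gamma$. So each residual independently lies in $[1.5t_0,2t_0]$ with probability at least $c''/\sqrt\Gamma$, where $c''$ may depend on $t_0$.

Since $r\sqrt\Gamma\to0$, we have $|\mathcal N|\exp(-c''n/\sqrt\Gamma)\to0$. With high probability, then, every net point has such a residual. By (A4),

$$T\le\min_{\mathcal N}nL_\rho-t_0n^{-a-4}\le\inf_{\mathcal U}nL_\rho+n^{a+1}\zeta-t_0n^{-a-4}<\inf_{\mathcal U}nL_\rho .$$

Finally, a $q$-sparse vector within distance $\|\beta^*\|_2/10$ of $\beta^*$ misses at most $q/100$ relevant variables. It therefore has at most $q/100$ false positives and belongs to $\mathcal U$. Since $\|\beta^*\|_2=2c\sqrt q\,d_n$, the last assertion of (i) follows. □

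**Lemma 1.** *Let $T,T'$ be conditionally i.i.d. given $\mathcal G$. Suppose that $T$ is $\mathcal F$-measurable, and that $T'$ is independent of $\mathcal F$ given $\mathcal G$. Then $\phi=P(T'\le T\mid\mathcal F)$ satisfies $P(\phi\le u)\le4u$ for $u>0$.*

*Proof.* Let $V$ be the conditional distribution function of $T$ given $\mathcal G$, evaluated at $T$. Then $P(V\le2u)\le2u$ and $\phi=E[V\mid\mathcal F]$. On $\{\phi\le u\}$, Markov's inequality gives $P(V\le2u\mid\mathcal F)\ge1/2$. Taking expectations proves the claim. □

**Lemma 2.** *Assume (A3), and consider the example with $h=ch_n$ for a fixed $c\in(0,1/2]$. With high probability, for every $|s|\le1$, some permutation of $\boldsymbol\varepsilon-sh\mathbf B$ is within squared distance $Cn\pi^2h^{2+\alpha}$ of $\boldsymbol\varepsilon+h\mathbf B$. The constant $C$ does not depend on $c$.*

*Proof.* Call row $i$ active if $B_i\ne0$. For $l\in\mathbb Z$, put

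$$I_l=[(2l-1)h,(2l+1)h),\qquad J_l=[(2l-2)h,(2l+2)h),\qquad f_l=\inf_{J_l}f.$$

Let $N_l$ count the active rows with $\varepsilon_i\in I_l$. For such a row, both $\varepsilon_i-shB_i$ and $\varepsilon_i+hB_i$ lie in $J_l$. With high probability there are at most $2n\pi$ active rows and, by (3.3), $N_l=0$ for all $|l|>n\pi$. Condition on $\mathbf B$ and on the errors of the active rows, and assume these two events.

Choose two disjoint pools of $\lceil n/3\rceil$ inactive rows, one for even $l$ and one for odd $l$. For each $l$ with $N_l>0$, divide its pool into $N_l$ groups of size at least $n/(4N_l)$, without looking at their errors. Assign one group to each active row counted by $N_l$.

The errors in the group of row $i$ cut $J_l$ into gaps. Let $Q_i$ be the sum of the squared gap lengths.

Suppose that the value in row $i$ must change from $u$ to $u'$. Let $e_1,\dots,e_m$ be the errors of its group that lie between $u$ and $u'$, listed in order. Use the matching

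$$u\mapsto e_1,\quad e_1\mapsto e_2,\quad\dots,\quad e_m\mapsto u'.$$

Its squared cost is at most $Q_i$. The intervals $J_l$ of a given parity are disjoint, so no inactive row is used twice. The total cost is therefore at most $\sum_iQ_i$, for all $s$ simultaneously.

Write $Q_i=\int_{J_l}\ell(u)\,du$, where $\ell(u)$ is the length of the gap containing $u$. On either side of $u$, the distance to the end of this gap exceeds $t$ with probability at most $\exp\{-nf_lt/(4N_l)\}$. Minkowski's inequality gives, conditionally,

$$(EQ_i^2)^{1/2}\le\frac{48hN_l}{nf_l}. \tag{3.9}$$

For $l=0$, (3.3) shows that the right side is at most $C\pi h^{2+\alpha}$. The corresponding $Q_i$ are conditionally independent, and there are at most $2n\pi$ of them. Since $n\pi\to\infty$, Chebyshev's inequality bounds their sum by $Cn\pi^2h^{2+\alpha}$ with high probability.

For $l\ne0$, the count $N_l$ is unconditionally binomial. By (3.3), its mean satisfies $m_l\le Cn\pi hf_l$. By (3.9), on the two events above, the remaining cost has expectation at most

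$$C\sum_{0<|l|\le n\pi}\frac{h\,m_l(1+m_l)}{nf_l}\le C\pi h^2\sum_{0<|l|\le n\pi}(1+m_l)\le Cn\pi^2h^2.$$

Since $h\to\infty$, Markov's inequality completes the proof. □

**Lemma 3.** *Assume (A3), and let $k=\lfloor q/2\rfloor$. Let $E\subset\mathbb R^n$ have standard Gaussian measure $\nu\ge p^{-q/12}$. Among $p-q$ independent standard Gaussian vectors, there are $k$ whose sum, divided by $\sqrt k$, lies in $E$, with probability tending to one uniformly in $E$.*

*Proof.* Form $k$ disjoint groups of $m=\lfloor(p-q)/k\rfloor\ge p^{3/4}$ vectors. Then $\nu\ge m^{-k/4}$ for large $n$. Let $N$ count the successful choices of one vector from each group.

Two choices that agree in $l$ groups have correlation $l/k$. By (2.1), both succeed with probability at most

$$\nu^{2/(1+l/k)}\le\nu^{2-2l/k}\le\nu^2m^{l/2}.$$

For two independent uniform choices, $l$ is binomial with parameters $k$ and $1/m$. Hence

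$$P(N>0)\ge\frac{(EN)^2}{EN^2}\ge(1+m^{-1/2})^{-k}\to1.\qquad\square$$

The upper bounds use the following standard estimates.

**Lemma 4.** *Assume (A1) and (A3). Let $e_i$ be i.i.d. indicators. Let $w_i$ be i.i.d. and symmetric, with $Ew_i^2\le C$ and $|w_i|\le C\sqrt\Gamma$. If both sequences are independent of $\mathbf X$, then*

$$\sup_{\|u\|_0\le4q,\ \|u\|_2=1}\Big|\frac1n\sum_ie_i(x_i^Tu)^2-Ee_1\,E(X^Tu)^2\Big|=o_P(1),$$

*and, with high probability, $\|n^{-1}\sum_iw_ix_i\|_\infty\le C'\sqrt{\log p/n}$.*

*Proof.* For the first claim, apply (2.2) to $e_ix_i$ with $s=4q$ and an arbitrarily small fixed $\delta$. For the second, Bernstein's inequality and a union bound give a bound of order

$$\sqrt{\log p/n}+K\sqrt\Gamma\log p/n=(1+K^2r)\sqrt{\log p/n}.\qquad\square$$

*Proof of Theorem 2.* Put $\eta=h_n^{\alpha/2-1}$, $R=\sqrt q\,d_n$ and $w_i=(\rho^\star)'(\varepsilon_i)$. By (A2), $E\psi_H(\varepsilon)^2\le CH^{2-\alpha}$. Therefore

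$$Ew_i^2\le C,\qquad |w_i|\le Ch_n^{\alpha/2}\le C\sqrt\Gamma.$$

Thin the events $\{|\varepsilon_i|\le H_0\}$ with independent coins to obtain indicators $e_i$ of mean exactly $1/2$. Given $\mathbf X$ and $(e_i)$, the $w_i$ remain independent and symmetric, with variances at most $C$. By Lemma 4, with high probability all $4q$-sparse $u$ satisfy

$$\frac1n\sum_ie_i(x_i^Tu)^2\ge\frac{\|u\|_2^2}5,\qquad \frac1n\sum_i(x_i^Tu)^2\le3\|u\|_2^2. \tag{3.10}$$

We use three elementary inequalities:

$$\begin{aligned}
\rho_H(z-t)-\rho_H(z)+t\psi_H(z)&\ge\rho_{H/2}(t) &&(|z|\le H/2),\\
\rho_H(t)&\ge\tfrac12t^2\min(1,H/m) &&(|t|\le m),\\
\rho_1(t-t')&\le2\rho_1(t)+2\rho_1(t').
\end{aligned} \tag{3.11}$$

The first gives $L_{\rho^\star}(\beta^*+\Delta)-L_{\rho^\star}(\beta^*)\ge D(\Delta)-Z(\Delta)$, where

$$D(\Delta)=\frac1n\sum_ie_i\big\{\rho_1(x_i^T\Delta)+\eta\rho_{h_n/2}(x_i^T\Delta)\big\},\qquad Z(\Delta)=\frac1n\sum_iw_ix_i^T\Delta.$$

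Fix a constant $M\ge1$, and let $\mathcal D=\{\Delta:\|\Delta\|_0\le2q,\ D(\Delta)\le Mr\}$. Below, $C$ does not depend on $M$.

For $\Delta\in\mathcal D$ we have $\|\mathbf X\Delta\|_\infty\le K\sqrt{2q}\|\Delta\|_2$. Using the second term of $D$, together with (3.1), (3.10) and (3.11), we obtain

$$\min\big(\|\Delta\|_2^2,\ R\|\Delta\|_2/3\big)\le10Mr/\eta=10MR^2.$$

It follows that

$$\|\Delta\|_2\le30MR,\qquad \|\mathbf X\Delta\|_\infty\le43Mh_n. \tag{3.12}$$

We claim that, with high probability,

$$\sup_{\mathcal D}Z\le C\sqrt M\,r+o(r). \tag{3.13}$$

**Step 1: nested partitions.** Measure diameters in the seminorm $\|\mathbf Xu\|_\infty$. Let $J=\lceil\log_2(86Mh_n)\rceil$ and $\mathcal A_J=\{\mathcal D\}$. We construct successive refinements $\mathcal A_j$, $j=J-1,\dots,0$, whose cells have diameter at most $2^j$.

If $u$ is the difference of two points in one cell of $\mathcal A_j$, then (3.10) and (3.11) give

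$$\frac{\|u\|_2^2}{10\cdot2^j}\le\frac1n\sum_ie_i\rho_1(x_i^Tu)\le4Mr.$$

Thus

$$\|u\|_2^2\le40Mr2^j,\qquad \|u\|_1^2\le160Mqr2^j. \tag{3.14}$$

A point of the $l_1$ ball of radius $S$ is the mean of a distribution on zero and the vectors $\pm S$ times a coordinate vector. Average $m=\lceil8K^2S^2t^{-2}\log(3n)\rceil$ draws from this distribution. By Hoeffding's inequality, some realization is within $t/2$ of the point in our seminorm. So the ball is covered by $(2p+1)^m$ sets of diameter at most $t$.

Apply this to a translate of each cell of $\mathcal A_j$, with $t=2^{j-1}$ and the radius from (3.14). Since $2^j\le CM\Gamma$, we may take $m\le CM\Gamma2^{-j}\log n$. Summing over the coarser levels gives

$$\log|\mathcal A_{j-1}|\le a_j:=CM\Gamma2^{-j}\log n\log p.$$

For large $n$, $a_j\ge\log p$.

**Step 2: chaining.** Choose a representative of every cell, using zero for $\mathcal D$. The partitions and representatives depend only on $\mathbf X$ and $(e_i)$.

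Let $u$ be the representative of a cell of $\mathcal A_{j-1}$ minus that of its parent. By Bernstein's inequality, (3.10) and (3.14), with conditional probability at least $1-e^{-2a_j}$,

$$Z(u)\le C\sqrt{\frac{Mr2^ja_j}n}+C\sqrt\Gamma\,\frac{2^ja_j}n
\le CMr\Big(\sqrt{K^2r\log n}+K^2r\sqrt\Gamma\log n\Big).$$

Here we used $\Gamma\log p/n=K^2r^2$. A union bound over all cells and levels has failure probability at most $J/p$. Since $J=O(\log n)$, (A3) shows that these increments sum to $o(r)$ along every chain.

It remains to bound $Z(u)$ when $u$ is a point minus its representative in $\mathcal A_0$. By Lemma 4 and (3.14),

$$Z(u)\le C\sqrt{\log p/n}\,\sqrt{160Mqr}\le C\sqrt M\,r.$$

This proves (3.13).

**Step 3: localization.** Choose $M$ so large that the right side of (3.13) is eventually below $Mr$. Let $\hat\Delta=\hat\beta-\beta^*$, and suppose that $D(\hat\Delta)>Mr$.

Some $\Delta=t\hat\Delta$ with $0<t<1$ then has $D(\Delta)=Mr$. By convexity, $L_{\rho^\star}(\beta^*+\Delta)\le L_{\rho^\star}(\beta^*)$. Hence $Z(\Delta)\ge Mr$, which contradicts (3.13).

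So $\hat\Delta\in\mathcal D$, and (3.12) gives the error bound. The number of missed variables is at most $\|\hat\Delta\|_2^2/\min_{j\in A_0}|\beta_j^*|^2$. □

*Proof of Theorem 3.* Since $P(|\varepsilon|>H_0)\le1/40$, Lemma 4 shows that $\beta^*$ satisfies (3.4) with high probability. It also gives $n^{-1}\|\mathbf Xu\|_2^2\ge\|u\|_2^2/3$ for all $2q$-sparse $u$.

Let $\Delta=\tilde\beta-\beta^*$. On rows where both residuals are at most $H_0$ in magnitude, $\psi_{H_0}$ is the identity. By (3.4), the other rows contribute at most $\|\Delta\|_2^2/6$ to $n^{-1}\|\mathbf X\Delta\|_2^2$. Monotonicity of $\psi_{H_0}$ therefore gives

$$\frac{\|\Delta\|_2^2}6\le\Delta^T\big\{\nabla L_{\rho_{H_0}}(\tilde\beta)-\nabla L_{\rho_{H_0}}(\beta^*)\big\}\le2C_1\sqrt{2r}\,\|\Delta\|_2.\qquad\square$$

The design (3.2) also shows that the Huber extension in Choi [2019] needs an additional condition. Assume (A3), fix $H$, and take any $h>0$ and any error law independent of $X$. Since $\Pi G$ is centered and independent of $Y$,

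$$|E[X_j\psi_H(Y)]|\le\frac{\pi KH}2=\frac{2H}{\sqrt\Gamma}\sqrt{\frac{\log p}n}.$$

By Bernstein's inequality, $\|\nabla L_{\rho_H}(0)\|_\infty<CH\sqrt{\log p/n}$ with high probability. Whenever the first-step penalty is at least this large, both steps of the calibrated CCCP return zero, however strong the signal is.

# Chapter 4. Conclusion

Under (A1)–(A3), we have determined, up to constants, the smallest worst-case error of best subset estimation over all losses satisfying (A4). It exceeds the minimax rate by the factor $\Gamma^{(2-\alpha)/(2(2+\alpha))}$. A convex loss attains it, so nonconvex losses and knowledge of the error density do not improve the order. The minimax rate is recovered by also using the covariates at which the large residuals occur.

Several questions remain open.

- The lower bound uses $K\ge5\sqrt{\log p}$, and we have not treated constant $K$ or sparsity beyond (A3).
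- For general penalties, Theorem 1 does not exclude accurate minimizers with more than $q/100$ false positives.
- Theorem 2 recovers all but a vanishing fraction of the support. We have not proved exact recovery at that signal level.
- The results concern additive errors and do not cover the logistic model.
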